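\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sublinear Algorithms and Lower Bounds for Symmetric Nonnegative Matrix Factorization of Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric Nonnegative Matrix Factorization (SymNMF) fits $HH^\T$, with $H\ge0$ of size $n\times k$, to a symmetric matrix $X$. We ask how many entries of a positive semidefinite $X$ must be read to come within a factor $1+\epsilon$ of the optimal Frobenius residual. We give a randomized algorithm that reads $O(nk\epsilon^{-2}\log^3n)$ entries and returns a matrix of rank $O(k/\epsilon^2)$ whose optimal SymNMF is $(1+\epsilon)$-optimal for $X$. We prove that every adaptive algorithm needs $\Omega(nk\epsilon^{-2}/\log^3n)$ entries, even if $X$ is also entrywise nonnegative, provided that $\epsilon$ is below an absolute constant, $k\ge C\log^3n$ and $n\ge(k/\epsilon)^{21}$. The unconstrained problem is known to need $\widetilde\Theta(nk/\epsilon)$ entries, so in this range nonnegativity costs a factor $1/\epsilon$, up to logarithms. Finally, if an extra $\zeta\|X\|_F^2$ is allowed in the squared residual, then $O(nk\epsilon^{-1}\log^3n)+\poly(k/(\epsilon\zeta))$ entries suffice, and for fixed $k,\epsilon,\zeta$ the factor $H$ is found in time nearly linear in $n$.
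\end{abstract}

\section{Introduction}
We give upper and lower bounds on the number of entries of a positive semidefinite (PSD) matrix that are needed to compute a near-optimal Symmetric Nonnegative Matrix Factorization (SymNMF). SymNMF is a standard tool for clustering from a similarity matrix \cite{KDP}. When the similarities come from a kernel, the matrix is PSD and dense, and evaluating its $n^2$ entries may already be too expensive.

Hayashi, Aksoy, Ballard and Park \cite{HABP} introduced two randomized methods for SymNMF. One replaces the data by a low-rank approximate input (LAI). It takes quadratic time on dense data, and its error bound loses a constant factor. The other samples rows by leverage scores. It avoids products with the full matrix, but its guarantee covers one least squares step and not the factorization. Their work raises the question whether a method can skip most of the matrix and still lose almost nothing against the global optimum, and how much it must then read. We study this question for PSD inputs. Our contributions are:
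\begin{itemize}
\item an algorithm that uses leverage score sampling to build an LAI from $\Ot(nk/\epsilon^2)$ entries, such that factoring the LAI in place of the data loses only a factor $1+\epsilon$;
\item a lower bound that matches up to logarithmic factors, for all adaptive algorithms, when $\epsilon$ is small, $k\ge C\log^3n$ and $n\ge(k/\epsilon)^{21}$;
\item an approximation scheme that allows a small additive error and reads $\Ot(nk/\epsilon)$ entries plus a number independent of $n$.
\end{itemize}
Unconstrained PSD low-rank approximation \cite{MW,BCW} and kernel $k$-means \cite{MM,FWY} can both be solved with $\Ot(nk/\epsilon)$ entries. The lower bound shows that SymNMF is harder than either in the information it needs, regardless of computing power. We know of no earlier separation of this kind.

Section~\ref{sec:prelim} contains background, the main theorems and related work. Section~\ref{sec:lai} constructs the LAI. Section~\ref{sec:scheme} gives the approximation scheme, and Section~\ref{sec:lower} proves the lower bound.

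\section{Preliminaries}\label{sec:prelim}
Throughout, $X\in\R^{n\times n}$ is PSD, $X_r$ is its best approximation of rank at most $r$, and
\[
\upsilon^*=\min_{H\in\R_+^{n\times k}}\|X-HH^\T\|_F .
\]
We write $\ip AB=\tr(A^\T B)$, $e_i$ for the $i$th coordinate vector, and $\lambda_i$, $\sigma_i$ for the $i$th largest eigenvalue and singular value. Logarithms are natural unless a base is shown, and a tilde on $O$ or $\Theta$ hides powers of $\log n$.

An algorithm accesses $X$ by reading entries, which are exact real numbers. It may be randomized and may choose each entry after seeing the earlier ones. We count entries in the worst case. Running times count arithmetic operations, with a dense eigenvalue decomposition charged at cubic cost. Some assumption on $X$ is needed: among all nonnegative symmetric matrices, one hidden pair of nonzero entries forces $\Omega(n^2)$ reads.

\subsection{SymNMF with a Low-rank Input}
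LAI-SymNMF \cite{HABP} computes a matrix $\Xt$ of low rank $l$ and then minimizes $\|\Xt-HH^\T\|_F$ over $H\ge0$. The bound used there, due to Zhou, Cichocki and Xie \cite{ZCX}, says that a minimizer has residual at most $\upsilon^*+2\|X-\Xt\|_F$ on $X$. If the spectrum decays slowly, this is about $3\upsilon^*$ even for $l\gg k$. We control $X-\Xt$ in the spectral norm instead.

\subsection{Sampling Tools}
The ridge leverage scores of $X$ at level $\gamma\ge0$ are $\tau_i(\gamma)=[X(X+\gamma I)^{+}]_{ii}$. We use four known results.

\begin{lemma}[\cite{MM}, in the form used in \cite{MW}]\label{lem:ridge}
Let $1\le r\le n$ and $\lambda=\tr(X-X_r)/r$. Then $\sum_i\tau_i(\lambda)\le2r$. Using $O(nr\log(2r))$ entries and $\Ot(nr^2)$ operations, one can compute numbers $\tilde\tau_i$ such that, with probability at least $0.99$, $\tau_i(\lambda)\le\tilde\tau_i\le3\tau_i(\lambda)$ for all $i$.
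\end{lemma}

A \emph{sampling matrix} $S$ with probabilities $p_1,\dots,p_n$ contains the row $e_i^\T/\sqrt{p_i}$ with probability $p_i$, independently for each $i$. The next lemma is the usual consequence of the matrix Bernstein inequality \cite{Tropp,MM}.

\begin{lemma}\label{lem:bern}
There is a constant $c_0$ with the following property. Let $A$ have columns $a_1,\dots,a_n$, let $\gamma>0$, and suppose $p_i\ge\min\{1,\,c_0\log n\cdot a_i^\T(AA^\T+\gamma I)^{-1}a_i\}$ for all $i$. Then with probability at least $1-n^{-10}$,
\[
AA^\T\preceq2AS^\T SA^\T+\gamma I\qquad\text{and}\qquad AS^\T SA^\T\preceq2AA^\T+\gamma I .
\]
\end{lemma}

\begin{lemma}\label{lem:lev}
Let $Z$ have $h$ orthonormal columns, let $c$ be a vector, and let $\eta>0$. By reading coordinates of $c$ sampled from the leverage scores of $Z$, one can find with probability at least $1-n^{-10}$
\begin{enumerate}
\item[(a)] a vector $y$ with $\|y-Z^\T c\|_2\le\|c-ZZ^\T c\|_2$, from $O(h\log(2h)\log n)$ coordinates;
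\item[(b)] a vector $y$ with $\|y-Z^\T c\|_2^2\le\eta\|c\|_2^2$, from $O(\lceil h/\eta\rceil\log n)$ coordinates.
\end{enumerate}
\end{lemma}
With success probability $0.9$ and without the factor $\log n$, these are the bounds for sampled least squares and for sampled matrix multiplication; see \cite{DKM,HABP}. To amplify, compute $O(\log n)$ independent estimates at a third of the target error and return the one whose median distance to the estimates is smallest \cite{HS}.

\begin{lemma}[{\cite[Corollary 10.10]{HMT}}]\label{lem:rrf}
Let $W$ be PSD of order at most $n$. The Randomized Range Finder (RRF) with target rank $2r$, oversampling $2$ and $O(\log n)$ power iterations returns $Q$ with at most $2r+2$ orthonormal columns and $\E\|(I-QQ^\T)W\|_2\le2\lambda_{2r+1}(W)$. (If $W$ has order less than $2r+2$, take $Q=I$.)
\end{lemma}

\subsection{Main Results}
\begin{theorem}\label{thm:upper}
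Let $X$ be PSD and $\epsilon\in(0,1)$. A randomized algorithm reads $O(nk\epsilon^{-2}\log^3n)$ entries, performs $\Ot(nk^2/\epsilon^4)$ operations, and returns in factored form a PSD matrix $\Xt$ of rank $O(k/\epsilon^2)$. With probability at least $0.9$, every minimizer $H\in\R_+^{n\times k}$ of $\|\Xt-HH^\T\|_F$ satisfies
\[
\|X-HH^\T\|_F\le(1+\epsilon)\upsilon^* .
\]
On the same event, for all matrices $M,M'$ of rank at most $k$ and all $\gamma\ge0$,
\[
\|\Xt-M\|_F^2\le\|\Xt-M'\|_F^2+\gamma^2\quad\Longrightarrow\quad\|X-M\|_F\le(1+\epsilon)\|X-M'\|_F+\gamma .
\]
\end{theorem}
The operation count does not include factoring $\Xt$, which needs no further entries. The second statement covers inexact solvers and any other constraint on a rank-$k$ approximation.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds when $0<\epsilon\le c$, $k\ge C\log^3n$ and $n\ge(k/\epsilon)^{21}$. Suppose that, for every entrywise nonnegative PSD matrix $X\in\R^{n\times n}$, an algorithm returns $H\in\R_+^{n\times k}$ with $\|X-HH^\T\|_F\le(1+\epsilon)\upsilon^*$ with probability at least $2/3$. Then it reads at least
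\[
\frac{c\,nk}{\epsilon^2\log^3n}
\]
entries in the worst case.
\end{theorem}
In this range, with unrestricted computation, the number of entries needed is therefore $\widetilde\Theta(nk/\epsilon^2)$.

\begin{theorem}\label{thm:scheme}
Let $X$ be PSD and $\epsilon,\zeta\in(0,1/2]$. A randomized algorithm reads $O(nk\epsilon^{-1}\log^3n)+\poly(k/(\epsilon\zeta))$ entries and, with probability at least $0.8$, returns $H\in\R_+^{n\times k}$ with
\[
\|X-HH^\T\|_F^2\le(1+\epsilon)(\upsilon^*)^2+\zeta\|X\|_F^2 .
\]
It performs $\Ot(nk^2/\epsilon^2)+(k/(\epsilon\zeta))^{O(k^2/\epsilon)}$ operations and then solves $n$ nonnegative least squares problems in $k$ variables.
\end{theorem}

\subsection{Related Work}
\subsubsection{Sublinear Algorithms for PSD Matrices}
Musco and Woodruff \cite{MW} gave the first relative-error low-rank approximation of an arbitrary PSD matrix in sublinear time, together with an $\Omega(nk/\epsilon)$ lower bound. Two of their ideas are used here: reading a submatrix of order about $\sqrt{nr}$ chosen by ridge leverage scores, and hiding small all-ones blocks in a diagonal matrix. They also give a spectral-norm guarantee, with a number of entries that is quadratic in the rank.

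Bakshi, Chepurko and Woodruff \cite{BCW} reached the optimal $\Ot(nk/\epsilon)$ for the unconstrained Frobenius problem. An intermediate step of theirs uses spectral-norm regression to find a projection whose spectral error is bounded by a Frobenius tail. That step is the closest precedent for Theorem~\ref{thm:spectral} below, which returns an explicit PSD approximation and treats the regression by a different method. A recent algorithm with additive error is in \cite{BEMT}. Kernel $k$-means is treated in \cite{MM,WGM,FWY}. None of these works considers SymNMF.

\subsubsection{Guarantees for Nonnegative Factorizations}
Chaudhry and Rebrova \cite{CR} analyze nonnegative factorization from linear sketches, which are formed from the whole matrix. Arora, Ge, Kannan and Moitra \cite{AGKM} give an additive-error algorithm for fixed rank. Bhaskara et al.\ \cite{BMPVW} solve constrained subspace problems, including projective NMF, by guessing a few coefficients and solving for the remaining variables. Section~\ref{sec:scheme} follows that pattern, and it uses the convexity of $\|H^\T H\|_F^2$, which was exploited for first-order methods in \cite{DDB}. In the lower bound, we encode discrete choices by constraints on $HH^\T$. This is a familiar device in completely positive programming \cite{Burer}.

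\section{A Low-rank Input from Sampled Entries}\label{sec:lai}
Theorem~\ref{thm:upper} rests on the following statement.

\begin{theorem}\label{thm:spectral}
Let $X$ be PSD and let $r\ge1$ be an integer. Using $O(nr\log^3n)$ entries and $\Ot(nr^2)$ operations, one can compute a PSD matrix $\Xt$ of rank $O(r)$ such that $\|X-\Xt\|_2\le\|X-X_r\|_F/\sqrt r$ with probability at least $0.9$.
\end{theorem}

\subsection{The Algorithm}
The algorithm finds the leading directions $Z$ of a sampled principal submatrix $SXS^\T$. Extending them to all of $X$ requires the product $Z^\T SX$, which involves too many entries. Estimating it from $\Ot(r)$ rows leaves an error that can be concentrated in a few directions, and is then too large in the spectral norm.

We therefore measure the error on a sample of columns, accept the better half of the directions, and estimate the other half again with the same budget. Each round doubles the number of samples per remaining direction. Put $L=\lceil\log_2(4r)\rceil+1$.

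\medskip
\noindent\textbf{Algorithm Sampled-LAI$(X,r)$.}
\begin{enumerate}
\item Compute the $\tilde\tau_i$ of Lemma~\ref{lem:ridge} and set $p_i=\min\{1,\,c_0\sqrt{n/r}\,\tilde\tau_i\log n\}$. Draw a sampling matrix $S$ and read $W=SXS^\T$. Write $A=SX$; this matrix is not formed.
\item Apply the RRF to $W$ to get $Q$. Compute the thin eigenvalue decomposition
\[
WQ(Q^\T WQ)^+Q^\T W=Z\Sigma Z^\T,
\]
with the diagonal of $\Sigma$ positive and nonincreasing.
\item Compute an estimate $Y_0$ of $Z^\T A$ by applying Lemma~\ref{lem:lev}(a) to each column. Set $Y:=Y_0$ and $P:=I$.
\item While $P$ has $h\ge1$ columns:
\begin{enumerate}
\item Compute an estimate $D$ of $(ZP)^\T(A-ZY_0)$ by applying Lemma~\ref{lem:lev}(b) to each column, with $\eta=h/(rL)$. Let $\Delta=D-(ZP)^\T(A-ZY_0)$ be its unknown error.
\item Draw a fresh sampling matrix $S'$ with the same probabilities $p_i$. Read $SXS'^\T$ and compute $\Delta S'^\T$ exactly.
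\item Let $[O_1\ O_2]$ be an $h\times h$ matrix of left singular vectors of $\Delta S'^\T$, where $O_1$ holds the leading $\lfloor h/2\rfloor$. Set $Y:=Y+PO_2O_2^\T D$ and then $P:=PO_1$.
\end{enumerate}
\item Let $Y_{[j]}$ be the first $j$ rows of $Y$ and $\Sigma_{[j]}$ the leading $j\times j$ block of $\Sigma$. For the largest $j\ge0$ with $\|\Sigma_{[j]}^{-1}Y_{[j]}\|_2\le3$, return $\Xt=Y_{[j]}^\T\Sigma_{[j]}^{-1}Y_{[j]}$.
\end{enumerate}

\paragraph{Computational Complexity.}
When Lemma~\ref{lem:ridge} succeeds, $\sum_ip_i=O(\sqrt{nr}\log n)$. Each sampling matrix then has $O(\sqrt{nr}\log n)$ rows, except with probability $n^{-10}$, and we abort if one is larger. The matrix $Z$ has at most $2r+2\le4r$ columns, so there are at most $L$ rounds.

In Steps 3 and 4(a) the same sampled rows serve all columns. A round reads $O(rL\log n)$ rows of $A$ and $O(nr\log^2n)$ further entries. The total is $O(nr\log^3n)$ entries. The RRF and each round cost $\Ot(nr^2)$ operations, as does Step 5 by bisection on $j$.

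\subsection{Analysis of Sampled-LAI}
We may assume that $r\le n$ and that $n$ exceeds a constant, since otherwise all of $X$ can be read. Fix any $\mu>0$ with $\mu\ge\|X-X_r\|_F/\sqrt r$. The algorithm does not know $\mu$.

Let $V=X^{1/2}$ and $G=VS^\T SV$, and let $\Pi$ be the orthogonal projector onto the range of $VS^\T Q$. The matrix decomposed in Step 2 equals $SV\Pi VS^\T$. Since $SV$ is injective on the range of $\Pi$, there is a matrix $\Gamma$ with orthonormal columns such that
\[
\Pi=\Gamma\Gamma^\T,\qquad SV\Gamma=Z\Sigma^{1/2},\qquad\Gamma^\T G\Gamma=\Sigma .
\]
Hence $A=ZF+R$, where $F=\Sigma^{1/2}\Gamma^\T V$ and $R=SV(I-\Pi)V$.

\begin{lemma}\label{lem:compress}
There is an absolute constant $K$ such that, with probability at least $0.96$, the following all hold: $p_i\ge\min\{1,c_0\tau_i(\mu)\log n\}$ for all $i$; $X\preceq2G+\mu I$; and
\[
\|V(I-\Pi)\|_2^2\le K\mu,\quad\|R\|_2^2\le K\mu^2,\quad\|R\|_F^2\le Kr\mu^2,\quad\|Re_i\|_2^2\le K\mu^2\tau_i(\mu)\ \text{ for all }i.
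\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\lambda=\tr(X-X_r)/r\le\sqrt{n/r}\,\mu$. When Lemma~\ref{lem:ridge} succeeds,
\[
\tau_i(\mu)\le\max\{1,\lambda/\mu\}\,\tau_i(\lambda)\le\sqrt{n/r}\,\tilde\tau_i,
\]
which is the first claim. Lemma~\ref{lem:bern}, applied to $V$, then gives $X\preceq2G+\mu I$ and $G\preceq2X+\mu I$. Since $\lambda_{2r+1}(X)\le\mu$, and since $W$ and $G$ have the same nonzero eigenvalues, $\lambda_{2r+1}(W)\le3\mu$.

We have $Q^\T SV(I-\Pi)=0$. Lemma~\ref{lem:rrf} and Markov's inequality therefore give, with probability at least $0.99$,
\[
\|SV(I-\Pi)\|_2^2\le\|(I-QQ^\T)SV\|_2^2\le\|(I-QQ^\T)W\|_2\le600\mu .
\]
It follows that $\|V(I-\Pi)\|_2^2\le2\|SV(I-\Pi)\|_2^2+\mu=O(\mu)$ and that $\|R\|_2=O(\mu)$. For the columns of $R$, use
\[
\|(I-\Pi)Ve_i\|_2^2\le\|(I-\Pi)(X+\mu I)^{1/2}\|_2^2\,\|(X+\mu I)^{-1/2}Ve_i\|_2^2=O(\mu)\,\tau_i(\mu).
\]
Finally, $R-S(X-X_r)=SX_r-ZF$ has rank at most $5r$. By Weyl's inequalities,
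\[
\|R\|_F^2\le5r\|R\|_2^2+\|S(X-X_r)\|_F^2 .
\]
The last term has expectation at most $r\mu^2$, so it is at most $100r\mu^2$ with probability at least $0.99$.
\end{proof}

\begin{lemma}\label{lem:halving}
Given the conclusions of Lemma~\ref{lem:compress}, the final $Y$ satisfies $\|Y-Z^\T A\|_2^2\le40K\mu^2$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
There are $O(nL)$ applications of Lemmas~\ref{lem:bern} and~\ref{lem:lev} below, each failing with probability at most $n^{-10}$. Assume that none fails.

The distance from $Ae_i$ to the range of $Z$ is at most $\|Re_i\|_2$. Step 3 thus gives $\|(A-ZY_0)e_i\|_2^2\le2\|Re_i\|_2^2$. In a round with $h\le4r$ columns, it follows that $\|\Delta e_i\|_2^2\le\frac{2h}{rL}\|Re_i\|_2^2$. With $\gamma=8K\mu^2/L$, this yields
\[
\|\Delta e_i\|_2^2\le\gamma\,\tau_i(\mu)\qquad\text{and}\qquad\|\Delta\|_F^2\le h\gamma/4 .
\]
By the first bound, Lemma~\ref{lem:bern} applies to $\Delta$ and the fresh sample $S'$ at level $\gamma$. By the second, $\sigma_{\lfloor h/2\rfloor+1}(\Delta)^2\le\gamma/2$. The two inequalities of Lemma~\ref{lem:bern} now give, in turn,
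\[
\|O_2^\T\Delta S'^\T\|_2^2=\sigma_{\lfloor h/2\rfloor+1}(\Delta S'^\T)^2\le2\gamma,\qquad\|O_2^\T\Delta\|_2^2\le2\cdot2\gamma+\gamma=5\gamma .
\]
The matrices $PO_2$ from all rounds, placed side by side, form an orthogonal matrix. Hence $Y-Z^\T A$ is the sum over rounds of $PO_2O_2^\T\Delta$. These terms have mutually orthogonal ranges, so the squared spectral norm of the sum is at most $5\gamma L=40K\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Assume the conclusions of both lemmas. Since $Z^\T A=F+Z^\T R$, the number $\theta=\mu+\|Y-F\|_2$ is $O(\mu)$. Let the subscript $1$ select the indices $j$ with $\Sigma_{jj}\ge\theta$, and let the subscript $2$ select the rest. From $X\preceq2G+\mu I$ we get $\Gamma^\T X\Gamma\preceq2\Sigma+\mu I$, and so
\[
\|\Sigma_1^{-1}F_1\|_2^2=\|\Sigma_1^{-1/2}\Gamma_1^\T X\Gamma_1\Sigma_1^{-1/2}\|_2\le3,\qquad\|V\Gamma_2\|_2^2\le3\theta .
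\]
Thus $\|\Sigma_1^{-1}Y_1\|_2\le\sqrt3+1\le3$, and Step 5 keeps every index of the first group. If the subscript $3$ selects the other indices that it keeps, their contribution to $\Xt$ is $(\Sigma_3^{-1}Y_3)^\T\Sigma_3(\Sigma_3^{-1}Y_3)$, of norm at most $9\theta$. It remains to compare $Y_1^\T\Sigma_1^{-1}Y_1$ with $X$. We have
\begin{align*}
Y_1^\T\Sigma_1^{-1}Y_1-F_1^\T\Sigma_1^{-1}F_1&=(Y_1-F_1)^\T\Sigma_1^{-1}Y_1+F_1^\T\Sigma_1^{-1}(Y_1-F_1),\\
X-F_1^\T\Sigma_1^{-1}F_1&=V(I-\Pi)V+V\Gamma_2\Gamma_2^\T V .
\end{align*}
The right sides have norms at most $5\theta$ and $K\mu+3\theta$. So $\|X-\Xt\|_2\le K'\mu$ with probability at least $0.9$, for an absolute constant $K'\ge1$.

Take $\mu=\|X-X_r\|_F/\sqrt r$, or let $\mu$ decrease to $0$ if this value is zero. To remove the constant, run the algorithm with $\lceil K'^2r\rceil$ in place of $r$, or read all of $X$ if that number exceeds $n$.
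\end{proof}

\subsection{Approximation Error of the Factorization}
\begin{proposition}\label{prop:transfer}
Let $M,M'$ have rank at most $k$ and let $\gamma\ge0$. If $\|\Xt-M\|_F^2\le\|\Xt-M'\|_F^2+\gamma^2$, then
\[
\|X-M\|_F\le\|X-M'\|_F+2\sqrt{2k}\,\|X-\Xt\|_2+\gamma .
\]
\end{proposition}
\begin{proof}
Put $a=\|X-M\|_F$, $b=\|X-M'\|_F$ and $\delta=\sqrt{2k}\,\|X-\Xt\|_2$. Expanding the squares gives
\begin{equation}\label{eq:diff}
a^2-b^2=\|\Xt-M\|_F^2-\|\Xt-M'\|_F^2-2\ip{X-\Xt}{M-M'} .
\end{equation}
The matrix $M-M'$ has rank at most $2k$, so the inner product is at most $\delta\|M-M'\|_F\le\delta(a+b)$ in absolute value. Hence $(a-\delta)^2\le(b+\delta)^2+\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:spectral} with $r=\lceil8k/\epsilon^2\rceil$. Then
\[
2\sqrt{2k}\,\|X-\Xt\|_2\le\epsilon\|X-X_k\|_F\le\epsilon\|X-M'\|_F ,
\]
and Proposition~\ref{prop:transfer} gives the second statement. For the first, let $\gamma=0$ and let $M'$ be an optimal SymNMF approximation of $X$.
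\end{proof}

\section{An Approximation Scheme with Additive Error}\label{sec:scheme}
Minimizing over an LAI loses an amount linear in $\|X-\Xt\|_2$. In this section the LAI is used only to generate candidates. The best candidate loses an amount quadratic in $\|X-\Xt\|_2$, so rank $O(k/\epsilon)$ is enough. A sample of entries whose size does not depend on $n$ then selects among the candidates.

Let $f(H)=\|X-HH^\T\|_F^2$. Apply Theorem~\ref{thm:spectral} with $r=\lceil4k/\epsilon\rceil$ and assume that it succeeds. Write $\Xt=U\Lambda U^\T$, where $U$ has $l=O(r)$ orthonormal columns and rows $u_i^\T$, and put $E=X-\Xt$. Then
\begin{equation}\label{eq:setup}
4k\|E\|_2^2\le\epsilon(\upsilon^*)^2,\qquad\|\Xt\|_F\le\|X\|_F+\sqrt l\,\|E\|_2=O(\|X\|_F).
\end{equation}

Let $H^*$ be optimal and $M^*=H^*H^{*\T}$. Optimality under scaling gives $\|M^*\|_F^2=\ip X{M^*}$. Therefore
\[
f(0)-f(H^*)=\|M^*\|_F^2,\qquad\|M^*\|_F\le\|\Xt\|_F+\sqrt k\,\|E\|_2 .
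\]
If $\|\Xt\|_F\le\sqrt k\,\|E\|_2$, it follows that $f(0)\le(1+\epsilon)(\upsilon^*)^2$. In particular we may return $H=0$ if $\Xt=0$. Otherwise we rescale so that $\|\Xt\|_F=1$, and then $\|X\|_F=\Omega(1)$.

\subsection{Candidates from One Least Squares Update}
Set $\alpha=\zeta/\sqrt k$. For a PSD matrix $G\in\R^{k\times k}$ with $\|G\|_F\le4$ and a matrix $B\in\R^{l\times k}$ with $\|B\|_F\le2$, define $H(G,B)$ by its rows
\begin{equation}\label{eq:rows}
h_i(G,B)=\argmin_{h\ge0}\ h^\T(G+\alpha I)h-2h^\T B^\T u_i .
\end{equation}
Each row solves a regularized nonnegative least squares problem.

\begin{lemma}\label{lem:cand}
Some such pair $(G,B)$ has $f(H(G,B))\le(1+\epsilon)(\upsilon^*)^2+4\zeta$.
\end{lemma}
\begin{proof}
If $\sqrt k\,\|E\|_2\ge1$, take $B=0$, which gives $H=0$. Otherwise $\|M^*\|_F\le2$, so $\|H^*\|_F^2\le2\sqrt k$. Let $B=\Lambda U^\T H^*$. Then $\|B\|_F\le\|H^*\|_2\le2$. Let $\hat H$ minimize
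\[
\psi(H)=\|H^\T H\|_F^2+2\alpha\|H\|_F^2-4\ip{UB}H
\]
over $H\ge0$, and put $G=\hat H^\T\hat H$ and $\hat M=\hat H\hat H^\T$. Since $\psi(\hat H)\le\psi(0)=0$,
\[
\|G\|_F^2\le4\ip{\Xt}{\hat HH^{*\T}}\le4\|\hat HH^{*\T}\|_F\le4\sqrt{2\|G\|_F},
\]
so $\|G\|_F\le4$. The gradient is $\nabla\psi(\hat H)=4(\hat H(G+\alpha I)-UB)$. The first-order conditions for $\hat H$ are thus exactly those of \eqref{eq:rows}, and $\hat H=H(G,B)$.

With $D=H^*-\hat H$, direct expansion gives
\[
\psi(H^*)-\psi(\hat H)=\ip{\nabla\psi(\hat H)}D+\|M^*-\hat M\|_F^2+2\|\hat H^\T D\|_F^2+2\alpha\|D\|_F^2\ge\|M^*-\hat M\|_F^2 .
\]
Moreover, up to a constant independent of $H$,
\[
\|\Xt-HH^\T\|_F^2=\psi(H)-2\alpha\|H\|_F^2-2\ip{\Xt}{(H-H^*)(H-H^*)^\T}.
\]
As $\Xt$ is PSD and $2\alpha\|H^*\|_F^2\le4\zeta$, we obtain $\|\Xt-\hat M\|_F^2-\|\Xt-M^*\|_F^2\le4\zeta-t^2$, where $t=\|M^*-\hat M\|_F$. By \eqref{eq:diff},
\[
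f(\hat H)-f(H^*)\le4\zeta-t^2+2\sqrt{2k}\,\|E\|_2\,t\le4\zeta+2k\|E\|_2^2 .
\]
Now apply \eqref{eq:setup}.
\end{proof}

\subsection{Selecting a Candidate by Leverage Score Sampling}
\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Complementarity in \eqref{eq:rows} gives $\alpha\|h_i\|_2^2\le h_i^\T B^\T u_i$, so $\|h_i\|_2\le2\|u_i\|_2/\alpha$. Adding the first-order inequalities for two pairs gives
\[
\|h_i(G,B)-h_i(G',B')\|_2\le\big(\alpha^{-1}\|B-B'\|_F+2\alpha^{-2}\|G-G'\|_F\big)\|u_i\|_2 .
\]
Let $b=k/(\epsilon\zeta)$. Since $\sum_i\|u_i\|_2^2=l$, the map $(G,B)\mapsto H(G,B)H(G,B)^\T$ has norm and Lipschitz constant at most $\poly(b)$. By Lemma~\ref{lem:cand} and $\|X\|_F=\Omega(1)$, a net of the admissible pairs with spacing $1/\poly(b)$ contains a candidate with
\[
f(H)\le(1+\epsilon)(\upsilon^*)^2+O(\zeta)\|X\|_F^2 .
\]
The net has $b^{O(k^2/\epsilon)}$ points.

For a candidate $M=HH^\T$ we have $f(H)-\|X\|_F^2=\sum_{i,j}M_{ij}(M_{ij}-2X_{ij})$. Draw $(i,j)$ with probability $\pi_{ij}=\|u_i\|_2^2\|u_j\|_2^2/l^2$. Because $M_{ij}^2\le16l^2\alpha^{-4}\pi_{ij}$, the estimator $M_{ij}(M_{ij}-2X_{ij})/\pi_{ij}$ is unbiased and has second moment at most
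\[
16l^2\alpha^{-4}\|M-2X\|_F^2\le\poly(b)\|X\|_F^4 .
\]
The logarithm of the size of the net is $\poly(b)$. A median of means over $\poly(b)$ shared samples therefore estimates $f(H)-\|X\|_F^2$ to within $\zeta\|X\|_F^2$ for all candidates, with probability at least $0.99$.

Return the candidate with the smallest estimate, and rescale $\zeta$ by a constant. The estimates need only the sampled rows of each candidate, and a row can be computed in $2^k\poly(k)$ operations by trying all supports. All $n$ rows are computed only for the selected candidate.
\end{proof}

\paragraph{Discussion.}
If $\upsilon^*$ is known to be at least a constant fraction of $\|X\|_F$, then taking $\zeta$ proportional to $\epsilon$ gives a pure relative-error guarantee from $\Ot(nk/\epsilon)+\poly(k/\epsilon)$ entries. For large $n$, the hard inputs of Theorem~\ref{thm:lower} must therefore be very close to exactly factorable.

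\section{The Lower Bound}\label{sec:lower}
This section proves Theorem~\ref{thm:lower}. Hide $k$ all-ones blocks of order $s$ in a matrix whose optimal squared residual is about $n$. Locating them takes about $n^2/s^2$ reads. An unconstrained approximation gains only about $ks^2$ by fitting them, so it may ignore them unless $s^2\gtrsim\epsilon n/k$.

We add a known low-rank matrix that forces a good \emph{nonnegative} factorization to overshoot, by a total of $\sqrt n$ in Frobenius norm. The overshoot can be put on $k$ blocks of order $s$ in many ways at almost the same cost. Putting it on the hidden blocks gains about $s\sqrt{nk}$. This gain matters already when $s^2\approx\epsilon^2n/k$, which accounts for the extra factor $1/\epsilon$.

\subsection{The Known Part of the Input}
We construct matrices of order at most $2n$ under the assumption $n\ge(k/\epsilon)^{20}$. The theorem then follows by using $\lfloor n/2\rfloor$ in place of $n$ and padding with zeros. Taking $c$ small makes $n$ as large as we need.

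Let $q$ be a prime with $\log n\le q\le2\log n$, and let $N=q^3$. Until the end of the section we assume that $k=mN$ for an integer $m$. For large $C$ we have $m\ge4$. Let $d$ be the least integer with
\[
w:=(1-1/q)^d\le400\,\epsilon/\sqrt{nk},
\]
and put $s=nw$, $g=s\sqrt{nk}$ and $\xi=n^{-1/5}$. Using $1/4\le(1-1/q)^q\le1/e$, one checks that
\begin{equation}\label{eq:params}
2q\le d\le q^2,\qquad n^{0.45}\le s\le n^{0.5},\qquad200\,\epsilon n\le g\le400\,\epsilon n,\qquad\xi n=o(g).
\end{equation}
In particular $nw^2\le1$.

For words $x,x'\in\F_q^d$, let $a(x,x')$ be the number of coordinates in which they agree. If $\theta\in\F_q^d$ is uniform, then $\Pr[a(x,\theta)=0]=w$. With $a=a(x,x')$, we also have
\begin{equation}\label{eq:pair}
\Pr[a(x,\theta)=a(x',\theta)=0]=(1-1/q)^a(1-2/q)^{d-a}\le4^{a/q}w^2 .
\end{equation}

\begin{lemma}\label{lem:words}
There are words $x_1,\dots,x_n\in\F_q^d$ such that, with $T_\theta=\{i:a(x_i,\theta)=0\}$,
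\begin{enumerate}
\item[(a)] $(1-\xi)s\le|T_\theta|\le(1+\xi)s$ for all $\theta\in\F_q^d$;
\item[(b)] $|T_\theta\cap T_{\theta'}|\le\log^4n$ whenever $a(\theta,\theta')\le q$;
\item[(c)] $a(x_i,x_{i'})\le6q$ for all $i\ne i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the words independently and uniformly. Each quantity is binomial, with mean $s$ in (a), at most $4nw^2\le4$ in (b), and $d/q\le q$ in (c). By Chernoff's bounds, the respective failure probabilities are at most $2\exp(-n^{0.05}/3)$, $2^{-\log^4n}$ and $2^{-6q}\le n^{-4}$. There are $q^{2d}=\exp(O(\log^3n))$ pairs $(\theta,\theta')$ and fewer than $n^2$ pairs $(i,i')$, so a union bound applies.
\end{proof}

Fix such words. In $L^2(\F_q^d)$ with the uniform probability measure, consider the functions
\[
\chi_{t,v}(\theta)=\one[\theta_t=v]\quad(1\le t\le d,\ v\in\F_q),\qquad\phi_i(\theta)=\beta\,\big(k\,a(x_i,\theta)-1\big)\quad(1\le i\le n).
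\]
We call the $\chi_{t,v}$ \emph{anchors}. Their span $\mathcal V$ contains every $\phi_i$ and has dimension $\rho=1+d(q-1)\le N$. Put $\kappa=1-\rho/k\ge3/4$, and define the scale $\beta>0$ by
\begin{equation}\label{eq:beta}
\beta^2s=\sqrt{\kappa^3kn}.
\end{equation}
Note that $\phi_i(\theta)=-\beta$ if $i\in T_\theta$, and that $\phi_i(\theta)\ge\beta(k-1)$ otherwise.

Let $B$ be the Gram matrix of all these functions. Its blocks are $B_{11}$ among the anchors, $B_{22}$ among the $\phi_i$, and $B_{21}$ between the two. It is PSD, and it is also entrywise nonnegative. For $B_{11}$ this is clear. For $B_{21}$ it follows from $\E[a(x_i,\theta)\mid\theta_t=v]\ge(d-1)/q\ge1$. For $B_{22}$, the variables $a(x_i,\theta)$ have mean $d/q\ge2$ and covariances at least $-d/q^2\ge-1$, so $\E[\phi_i\phi_{i'}]\ge\beta^2((2k-1)^2-k^2)\ge0$.

\subsection{The Overshoot Is Unavoidable}
Call a pair $(H_1,H_2)$ of nonnegative matrices with $k$ columns \emph{consistent} if
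\[
H_1H_1^\T=B_{11}\qquad\text{and}\qquad H_2H_1^\T=B_{21}.
\]

\begin{lemma}\label{lem:structure}
For every consistent pair there are words $\theta_1,\dots,\theta_k\in\F_q^d$ and a probability vector $(p_1,\dots,p_k)$ with the following properties. The map $\iota(f)=(\sqrt{p_j}\,f(\theta_j))_{j\le k}$ is an isometry from $\mathcal V$ into $\R^k$. The rows of $H_1$ are $\iota(\chi_{t,v})$. The rows of $H_2$ are $\iota(\phi_i)+z_i$ with $z_i\perp\iota(\mathcal V)$. Consequently, if $Z$ has rows $z_i^\T$, then $H_2H_2^\T=B_{22}+ZZ^\T$.
\end{lemma}
\begin{proof}
Let $h_{t,v}$ be the rows of $H_1$. They have the same Gram matrix as the anchors, and hence the same linear relations. Since $\sum_v\chi_{t,v}=1$ for each $t$, the sum $\sum_vh_{t,v}$ is one unit vector, independent of $t$. Write it as $(\sqrt{p_j})_j$.

For fixed $t$ the vectors $h_{t,v}$ are nonnegative and orthogonal, so their supports are disjoint. If $p_j>0$, there is thus exactly one $v$ with $(h_{t,v})_j\ne0$, and we let it be coordinate $t$ of $\theta_j$. If $p_j=0$, choose $\theta_j$ arbitrarily. Then $h_{t,v}=\iota(\chi_{t,v})$, and $\iota$ is an isometry on $\mathcal V$. Finally, row $i$ of $H_2$ and $\iota(\phi_i)$ have the same inner product with every $h_{t,v}$.
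\end{proof}

The space $\mathcal V$ is the orthogonal sum of the constants and, for each coordinate, the mean-zero functions of that coordinate. Its reproducing kernel is therefore $1-d+q\,a(\theta,\theta')$. So the orthogonal projector $\Pi$ onto $\iota(\mathcal V)$ has entries
\begin{equation}\label{eq:proj}
\Pi_{jj'}=\sqrt{p_jp_{j'}}\,\big(1-d+q\,a(\theta_j,\theta_{j'})\big),\qquad\Pi_{jj}=\rho p_j .
\end{equation}
We abbreviate $T_{\theta_j}$ to $T_j$.

\begin{lemma}\label{lem:cost}
Every consistent pair satisfies $\|H_2H_2^\T-B_{22}\|_F^2\ge(1-O(\xi))\,n$.
\end{lemma}
\begin{proof}
Define $Y\in\R^{n\times k}$ by $Y_{ij}=\sqrt{p_j}\,\one[i\in T_j]$. Since $H_2\ge0$, we have $Z_{ij}\ge\beta\sqrt{p_j}$ whenever $i\in T_j$. As $Z\Pi=0$,
\[
(1-\xi)\beta s\le\ip ZY=\ip Z{Y(I-\Pi)}\le\|Z\|_F\,\|Y(I-\Pi)\|_F .
\]
By \eqref{eq:proj},
\[
\|Y(I-\Pi)\|_F^2=\sum_jp_j(1-\rho p_j)|T_j|-\sum_{j\ne j'}p_jp_{j'}\big(1-d+q\,a(\theta_j,\theta_{j'})\big)|T_j\cap T_{j'}| .
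\]
We have $1-\rho p_j=1-\Pi_{jj}\ge0$ and $\sum_jp_j^2\ge1/k$, so the first sum is at most $(1+\xi)\kappa s$. A term of the second sum can be negative only if $a(\theta_j,\theta_{j'})<d/q\le q$. By Lemma~\ref{lem:words}(b), that sum is at least $-d\log^4n$.

Hence $\|Y(I-\Pi)\|_F^2\le(1+O(\xi))\kappa s$, and $\|Z\|_F^2\ge(1-O(\xi))\beta^2s/\kappa$. The rank of $Z$ is at most $k-\rho=\kappa k$. By \eqref{eq:beta},
\[
\|ZZ^\T\|_F^2\ge\frac{\|Z\|_F^4}{\kappa k}\ge(1-O(\xi))\frac{\beta^4s^2}{\kappa^3k}=(1-O(\xi))\,n .\qedhere
\]
\end{proof}

\subsection{The Hidden Part of the Input}
Choose distinct points $(y_t,y'_t)\in\F_q^2$ for $t=1,\dots,d$, and consider the $N$ words
\[
(u_0+u_1y_t+u_2y'_t)_{t\le d},\qquad u\in\F_q^3 .
\]
Any two of them agree in at most $q$ coordinates. For uniform $u$, their coordinates are uniform and pairwise independent.

Draw independent uniform shifts $\nu_1,\dots,\nu_m\in\F_q^d$. \emph{Group} $b$ consists of these $N$ words shifted by $\nu_b$. Together the groups give $k$ words $\theta_1,\dots,\theta_k$, each uniformly distributed. Take $p_j=1/k$. By pairwise independence, $\iota$ is an isometry on $\mathcal V$, and for every $f\in\mathcal V$ each group carries exactly a fraction $1/m$ of $\|\iota(f)\|_2^2$.

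Let $T_j^\circ$ be the set of $i\in T_j$ that lie in no other set $T_{j'}$ of the same group. By Lemma~\ref{lem:words}(a) and (b), $s/2\le|T_j^\circ|\le2s$. Let $E_b$ be the adjacency matrix, with zero diagonal, of the disjoint cliques on the sets $T_j^\circ$ of group $b$. It depends only on $\nu_b$. Put
\[
E=\sum_{b=1}^mE_b,\qquad D=2I+E,\qquad J_i=\{j:i\in T_j\}.
\]

Let $\mathcal G$ be the event that every $J_i$ meets at most two groups and that $\sum_i\binom{|J_i|}2\le200k^2$. The first condition fails with probability at most $n(kw)^3=o(1)$. By \eqref{eq:pair}, the sum has expectation at most $\binom k2\cdot4nw^2\le2k^2$. So $\Pr[\mathcal G]\ge0.98$. On $\mathcal G$ each index lies in at most two of the cliques, and therefore
\begin{equation}\label{eq:D}
D\succeq\sum_j\one_{T_j^\circ}\one_{T_j^\circ}^\T,\qquad\Big\|\sum_{b\in\mathcal F}E_b\Big\|_F^2\le8|\mathcal F|Ns^2\quad\text{for every set $\mathcal F$ of groups}.
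\end{equation}
In particular, $D$ is PSD and $\|D\|_F^2\le4n+8ks^2\le5n$ for small $c$.

\begin{lemma}\label{lem:planted}
On $\mathcal G$ there is a consistent pair with $H_2H_2^\T=B_{22}+ZZ^\T$, where
\[
\|ZZ^\T\|_F^2\le(1+O(\xi))\,n\qquad\text{and}\qquad\ip D{ZZ^\T}\ge g/8 .
\]
\end{lemma}
\begin{proof}
Fix $i$ and let $J=J_i$. Since $J$ meets at most two groups, $\|\Pi_{JJ}\|_2\le2/m\le1/2$. Define
\[
z_i=\frac\beta{\sqrt k}\,(I-\Pi)_{:,J}\,(I-\Pi_{JJ})^{-1}\one ,
\]
with $z_i=0$ if $J$ is empty. Then $z_i\perp\iota(\mathcal V)$, its coordinates in $J$ equal $\beta/\sqrt k$, and
\[
\|z_i\|_2^2=\frac{\beta^2}k\,\one^\T(I-\Pi_{JJ})^{-1}\one\le\frac{2\beta^2|J|}k\le2\beta^2 .
\]
The vector $\iota(\phi_i)+z_i$ vanishes on $J$, and its other coordinates are at least $\beta(k-1)/\sqrt k-\sqrt2\,\beta\ge0$. These vectors, with the $\iota(\chi_{t,v})$, are thus the rows of a consistent pair.

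If $J_i=\{j\}$, then $z_i=\frac\beta{\kappa\sqrt k}(I-\Pi)e_j$. Let $s_j\le(1+\xi)s$ be the number of such $i$. These rows contribute $\frac{\beta^2}{\kappa^2k}(I-\Pi)\operatorname{diag}(s_j)(I-\Pi)$ to $Z^\T Z$. This matrix has Frobenius norm at most
\[
(1+\xi)\frac{\beta^2s}{\kappa^2k}\sqrt{\kappa k}=(1+\xi)\sqrt n .
\]
The rows with $|J_i|\ge2$ have $\sum|J_i|\le400k^2$. Their contribution has norm at most $800k\beta^2\le800k^{3/2}\sqrt n/s=O(\xi\sqrt n)$. This proves the first bound.

For the second, use \eqref{eq:D} and keep only coordinate $j$ of $Z^\T\one_{T_j^\circ}$:
\[
\ip D{ZZ^\T}\ge\sum_j\|Z^\T\one_{T_j^\circ}\|_2^2\ge\sum_j\frac{\beta^2|T_j^\circ|^2}k\ge\frac{\beta^2s^2}4=\frac{\kappa^{3/2}g}4\ge\frac g8 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
For a weight $\omega>0$ chosen below, the input is
\[
X=\begin{bmatrix}\omega^2B_{11}&\omega B_{21}^\T\\ \omega B_{21}&B_{22}+D\end{bmatrix}.
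\]
It is entrywise nonnegative, and on $\mathcal G$ it is PSD. Write any $H\ge0$ as $\omega H_1$ stacked on $H_2$, and put $R=H_2H_2^\T-B_{22}$. Then
\begin{equation}\label{eq:obj}
\|X-HH^\T\|_F^2=\omega^4\|B_{11}-H_1H_1^\T\|_F^2+2\omega^2\|B_{21}-H_2H_1^\T\|_F^2+\|D-R\|_F^2 .
\end{equation}

\paragraph{Choosing the weight.}
For $\omega$ large enough, the following holds. If the first two terms of \eqref{eq:obj} sum to at most $8n$ and $\|R\|_F\le6\sqrt n$, then
\begin{equation}\label{eq:limit}
\|R\|_F^2\ge(1-O(\xi))\,n-1,
\end{equation}
with the constant of Lemma~\ref{lem:cost}. Otherwise there would be counterexamples $(H_1,H_2)$ along a sequence $\omega\to\infty$. They are bounded, and a limit point would be a consistent pair violating Lemma~\ref{lem:cost}. Fix such an $\omega$. It does not depend on the shifts.

\paragraph{A good solution correlates with $E$.}
Suppose that $\mathcal G$ holds. By Lemma~\ref{lem:planted},
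\[
(\upsilon^*)^2\le\|D-ZZ^\T\|_F^2\le\|D\|_F^2+n+O(\xi n)-g/4\le7n .
\]
Let $H$ be $(1+\epsilon)$-optimal. Then \eqref{eq:obj} is at most $(\upsilon^*)^2+21\epsilon n\le8n$. This gives $\|R\|_F\le\sqrt{8n}+\sqrt{5n}\le6\sqrt n$, so \eqref{eq:limit} applies. Expanding $\|D-R\|_F^2\le(\upsilon^*)^2+21\epsilon n$ and using \eqref{eq:params}, we get
\[
2\ip RD\ge g/4-21\epsilon n-O(\xi n)\ge0.14\,g .
\]
The matrix $R$ has rank $O(k)$, so $|\tr R|=O(\sqrt{nk})=o(g)$. Since $D=2I+E$, we conclude that
\begin{equation}\label{eq:corr}
\|R\|_F\le6\sqrt n\qquad\text{and}\qquad\ip RE\ge g/16 .
\end{equation}
For a correct algorithm, $\mathcal G$ and \eqref{eq:corr} therefore hold together with probability at least $0.98\cdot2/3>0.6$.

\paragraph{Few entries give little correlation.}
By \eqref{eq:pair} and Lemma~\ref{lem:words}(c), each entry of $E_b$ is nonzero with probability at most $p=4^6Nw^2$. Suppose that the algorithm reads at most $10^{-8}/p$ entries. Extend it to invalid inputs by stopping it at this budget. Regard $R$ as its output, replaced by $0$ if there is none or if $\|R\|_F>6\sqrt n$.

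For each $b$, run the algorithm with the same random seed on the input from which $E_b$ has been removed, and call the output $R^{(b)}$. This run is independent of $\nu_b$. Let $\mathcal F$ be the set of $b$ for which it reads a position where $E_b$ is nonzero. A union bound over its reads gives $\E|\mathcal F|\le10^{-8}m$. If $b\notin\mathcal F$, the run coincides with the run on $X$, so $R=R^{(b)}$. Hence
\[
\ip RE\le\sum_{b=1}^m\ip{|R^{(b)}|}{E_b}+\|R\|_F\,\Big\|\sum_{b\in\mathcal F}E_b\Big\|_F ,
\]
where $|\cdot|$ is taken entrywise.

By independence, the first sum has expectation at most $mp\cdot n\cdot6\sqrt n=O(k\sqrt n)=o(g)$. It exceeds $g/64$ with probability $o(1)$. On $\mathcal G$, \eqref{eq:D} bounds the second term by $17g\sqrt{|\mathcal F|/m}$. By Markov's inequality, this exceeds $g/64$ with probability at most $1088^2\cdot10^{-8}<0.02$.

So $\mathcal G$ and \eqref{eq:corr} hold together with probability less than $0.1$, a contradiction. The algorithm must read more than
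\[
\frac{10^{-8}}{4^6Nw^2}=\Omega\Big(\frac{nk}{\epsilon^2\log^3n}\Big)
\]
entries.

\paragraph{General $k$.}
If $N$ does not divide $k$, carry out the construction for $k'=N\lfloor k/N\rfloor\ge k/2$. Add $k-k'$ further anchors that are orthonormal and orthogonal to all the other functions. In a consistent pair, their rows occupy at least $k-k'$ columns, and those columns vanish on all other rows. Exactly $k-k'$ such columns suffice. Lemmas~\ref{lem:cost} and~\ref{lem:planted} thus hold for pairs with $k$ columns, and the rest of the proof is unchanged. \qed

\section{Conclusion}
For PSD inputs, a low-rank input built from $\Ot(nk/\epsilon^2)$ sampled entries preserves SymNMF to within a factor $1+\epsilon$. For small $\epsilon$, $k\ge C\log^3n$ and $n\ge(k/\epsilon)^{21}$, no algorithm can read fewer entries by more than logarithmic factors. This includes algorithms that resample at every iteration. In that range, compressing once and then factoring is an optimal use of entries, and SymNMF needs more of them than unconstrained approximation by a factor $1/\epsilon$, again up to logarithms. When a small additive error is allowed, that factor disappears from the leading term.

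Several questions remain. Our lower bound does not cover constant $k$, where we do not know the right dependence on $\epsilon$ for pure relative error. The weight $\omega$ comes from a compactness argument, and we have not bounded its size. We have also made no attempt to optimize constants or logarithmic factors, and we have not tested Sampled-LAI numerically.

\end{document}
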